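\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof, with corrected constants, of a stability theorem for
event-triggered optimal formation control under Denial-of-Service attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper reproves, in corrected form, the theorem of Zhang and Yang that
event-triggered optimal control drives the formation error of a nonlinear
multi-agent system (MAS) to zero exponentially under Denial-of-Service (DoS)
attacks. As in their work, the dynamics and the optimal feedback are Lipschitz,
the coupled Hamilton--Jacobi--Bellman (HJB) equations are taken to be solvable,
and the exclusion of Zeno behavior is a separate question. The proof rests on one
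differential inequality for the summed value function. It needs a bound on the
attack length rate and none on the attack frequency. Three corrections are made:
the constant in the trigger must be large enough, the value functions must have
locally Lipschitz gradients, and the rate constants receive new explicit values,
which may depend on the size of the initial error. Exact examples show that the
statement is false if any one of the three is omitted.
\end{abstract}

\noindent\textbf{Keywords:} multi-agent system; formation control; DoS attacks;
value function; event-triggered control

\section{INTRODUCTION}\label{sec1}

In formation control, a group of followers must keep prescribed offsets from a
leader using information from their neighbors. Event-triggered control
\cite{tabuada} reduces the number of updates that this requires, and a DoS attack
blocks the updates for a while. Formation control with both features was studied
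in \cite{tang}. Reference \cite{vam} combined event triggering with optimal
control, and reference \cite{gao} designed learning-based optimal controllers for
linear systems under attacks of bounded duration.

Zhang and Yang \cite{zy} brought these subjects together. Their main result,
Theorem 1 of \cite{zy}, asserts exponential convergence of the formation error
when the attack frequency $F$ and the attack length rate $T$ satisfy
\begin{equation}\label{eq:ZY}
 F(0,t)\le \frac{k^*}{\ln(\zeta C_4)},\qquad T<\frac{C_1-k^*}{C_1+C_2},
\end{equation}
with positive constants that are specified in the proof. That proof, the only one
we know of, is a switched-system argument in the manner of \cite{zhai}. It uses
one Lyapunov function between attacks and another during attacks, solves an
inhomogeneous differential inequality for the second, compares the two at every
switch, and iterates over the attacks.

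The closest work in method is that of De Persis and Tesi, who obtained
duration-only conditions from a single Lyapunov function, for linear systems in
\cite[Appendix A]{dt1} and for nonlinear systems in \cite[Theorem 1]{dt2}. We
borrow this scheme. Their nonlinear theorem assumes an input-to-state stability
Lyapunov function and a growth condition on it, and builds the trigger from that
function. Here the trigger is prescribed and the growth bounds have to be derived.

The contributions are as follows.
\begin{enumerate}
\item We observe that solvability of the HJB equations forces the uncontrolled
error drift to vanish at zero error. The value function therefore serves during
attacks as well as between them. The second Lyapunov function, the inhomogeneous
term, the comparison at switches and the iteration all disappear, and so does the
frequency condition (Theorem \ref{thm1}).
\item With the constants printed in its proof, the theorem of \cite{zy} is false,
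so that literal version cannot be proved. We prove the statement with new values
of $C_1$ and $C_2$, a lower bound on the trigger constant, and locally Lipschitz
value gradients. The last requirement is weaker than the quadratic form of the
value function that the proof in \cite{zy} uses. None of the three corrections
can be omitted.
\item The error system analyzed in \cite{zy} ignores the sampling errors of the
neighbors. With a trigger constant above a second explicit bound, our proof also
covers the network in which every input is held (Theorem \ref{thm2}).
\end{enumerate}

Section \ref{sec2} sets up the problem. Section \ref{sec3} recalls the controller
and proves the two theorems. Section \ref{sec4} gives the counterexamples, and
Section \ref{sec5} concludes. The results of \cite{zy} on neural network weights
and Zeno behavior are neither used nor reproved.

\section{PROBLEM STATEMENT AND PRELIMINARIES}\label{sec2}

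\subsection{Graph theory}
There are $N$ followers. Put $a_{ij}=1$ if follower $i$ receives the state of
follower $j\ne i$, and $a_{ij}=0$ otherwise. Let $\mathcal N_i=\{j:a_{ij}=1\}$,
let $L$ be the Laplacian, and let $b_i\ge0$ be the weight of the link from the
leader to follower $i$. Write
\[
 H=L+\operatorname{diag}\{b_1,\dots,b_N\},\qquad c_i=H_{ii}=b_i+\sum_j a_{ij}.
\]
We exclude only the trivial case $H=0$. The Moore--Penrose inverse of $H$ is
$H^+$. Norms are Euclidean or spectral, and $\|v\|_R^2=v^TRv$.

\subsection{Problem formulation}
The followers and the leader have states in $\mathbb R^n$ and obey
\begin{equation}\label{eq:mas}
 \dot x_i=Ax_i+Bu_i+f_i(x_i),\qquad \dot x_0=f_0(x_0).
\end{equation}
Fix the leader trajectory and the desired offsets $\iota_i$, and put
$z_i=x_i-x_0-\iota_i$. The local formation errors are
\[
 e_i=\sum_j a_{ij}(z_i-z_j)+b_iz_i,\qquad\text{that is,}\qquad e=(H\otimes I)z,
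\]
where a symbol without its agent index denotes the stacked vector. With
$p_i(t,z)=Ax_i+f_i(x_i)-f_0(x_0)$ we have $\dot z_i=p_i+Bu_i$, and so
\begin{equation}\label{eq:err}
 \dot e=D(t,z)+Gu,\qquad D=(H\otimes I)p,\quad G=H\otimes B.
\end{equation}
The drift written in \cite{zy} is $D_i-b_iAx_0$, which results from subtracting
$Ax_0(t)$ from each $p_i$. The proofs below hold for either drift, since they use
only that $p$ is continuous, and Lipschitz in $z$.

\subsection{DoS attack model}
Attacks occupy disjoint intervals $[h_m,h_m+\tau_m)$, on which every input is
zero. Let $\Omega(t)$ be the attacked part of $[0,t]$, let $\Theta(t)$ be the
rest, and let $|\cdot|$ denote their total lengths.

\begin{Definition}[\cite{dong,zy}]
For $t>0$, the attack frequency $F(0,t)$ is the number of attacks starting in
$[0,t)$ divided by $t$, and the attack length rate is $T(0,t)=|\Omega(t)|/t$.
\end{Definition}

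The cost of follower $i$ is $\int_0^\infty r_i(e,u)\,dt$, where
\[
 r_i(e,u)=\|e_i\|_{Q_{ii}}^2+\|u_i\|_{R_{ii}}^2
          +\sum_{j\in\mathcal N_i}\|u_j\|_{R_{ij}}^2
\]
with symmetric weights $Q_{ii}>0$, $R_{ii}>0$ and $R_{ij}\ge0$.

\section{Event-triggered Optimal Controller Design}\label{sec3}

The design of \cite{zy} starts from optimal value functions $V_i^*(e_i)$ and the
feedback laws
\begin{equation}\label{eq:u}
 u_i^*(e_i)=-\tfrac12 c_iR_{ii}^{-1}B^T\nabla V_i^*(e_i).
\end{equation}
As there, the existence of these functions is a standing hypothesis. Precisely,
$V_i^*$ is continuously differentiable, $V_i^*\ge0=V_i^*(0)$, and the coupled HJB
equations
\begin{equation}\label{eq:hjb}
 r_i(e,u^*)+\nabla V_i^{*T}(D+Gu^*)_i=0
\end{equation}
hold for all $t\ge0$ and all $z$. (The equality $V_i^*(0)=0$ holds for any finite
continuous cost: along the optimal motion the remaining cost tends to zero, while
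$e_i$ tends to zero along a sequence of times.) The origin minimizes $V_i^*$, so
$\nabla V_i^*(0)=0$ and $u_i^*(0)=0$. Summing \eqref{eq:hjb} gives
\begin{equation}\label{eq:sum}
 \nabla V^T(D+Gu^*)\le-q\|e\|^2,\qquad
 V(e)=\sum_iV_i^*(e_i),\quad q=\min_i\lambda_{\min}(Q_{ii}).
\end{equation}

Let $\hat e_i$ be the latest sample of $e_i$, and put
$\hat u_i=u_i^*(\hat e_i)$ and $\delta_i=\hat e_i-e_i$. The triggering function of
\cite{zy} is
\begin{equation}\label{eq:g}
 g_i=\|\delta_i\|^2-
 \frac{\lambda_{\min}(R_{ii})\|\hat u_i\|^2
       +\sum_{j\in\mathcal N_i}\lambda_{\min}(R_{ij})\|u_j^*\|^2}
      {\lambda_{\max}^2(R_{ii})M^2},\qquad M>0.
\end{equation}
Follower $i$ resamples when $g_i$ is about to become positive, or at the end of
the attack if an attack prevents this. We use only the consequence that $g_i\le0$
outside attacks. The error system of \cite{zy} is
\begin{equation}\label{eq:loop}
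 \dot e_i=\begin{cases}
  D_i+c_iB\hat u_i-B\sum_ja_{ij}u_j^* &\text{outside attacks},\\
  D_i &\text{during attacks}.
 \end{cases}
\end{equation}
A trajectory is a locally absolutely continuous curve $z(t)$ whose error satisfies
the given equation almost everywhere. Our estimates hold on its whole interval of
existence.

\begin{Assumption}\label{A1}
The maps $f_0,\dots,f_N$ are Lipschitz with constant $\gamma>0$.
\end{Assumption}
\begin{Assumption}\label{A2}
The maps $e_i\mapsto u_i^*(e_i)$ are Lipschitz with constant $M_0>0$. In
particular, $\|\hat u_i-u_i^*\|\le M_0\|\delta_i\|$.
\end{Assumption}
\begin{Assumption}\label{A3}
The gradients $\nabla V_i^*$ are locally Lipschitz.
\end{Assumption}

Assumptions \ref{A1} and \ref{A2} are those of \cite{zy}. Assumption \ref{A3} is
implicit there, because the proof identifies $\nabla V_i^*$ with the gradient of
$\frac12e_i^TQ_{ii}e_i$. If $B$ is invertible and all $c_i>0$, it follows from
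\eqref{eq:u} and Assumption \ref{A2}, with a global Lipschitz constant.

\subsection{Stability Analysis}
Set
\[
 \ell=\|H\|\big[(\|A\|+\gamma)\|H^+\|+\|B\|M_0\big].
\]
Choose $\rho>0$ with $\rho^2>2\ell V(e(0))/q$, and let $\beta>0$ be a Lipschitz
constant of $\nabla V$ on the ball $\|e\|\le\rho$. On this ball,
\begin{equation}\label{eq:upper}
 \|\nabla V(e)\|\le\beta\|e\|,\qquad V(e)\le\tfrac12\beta\|e\|^2 .
\end{equation}

\begin{theorem}\label{thm1}
Suppose that \eqref{eq:hjb} and Assumptions \ref{A1}--\ref{A3} hold, and that the
constant $M$ in \eqref{eq:g} satisfies $\lambda_{\max}(R_{ii})M^2\ge M_0^2$ for
all $i$. Put $C_1=2q/\beta$ and $C_2=2\beta\ell^2/q$. If
\[
 T(0,t)\le T<\frac{C_1}{C_1+C_2}\qquad\text{for all }t>0,
\]
then, whatever the attack frequency, every trajectory of \eqref{eq:loop} satisfies
\begin{equation}\label{eq:main}
 \|e(t)\|^2\le\frac{\beta\ell}{q}\,
 \exp\big(-[C_1-(C_1+C_2)T]\,t\big)\,\|e(0)\|^2 .
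\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the drift vanishes at zero error.}
From any time $s$ and any state, run the ideal loop $\dot z_i=p_i+Bu_i^*(e_i)$,
with no sampling and no attacks. It is globally Lipschitz in $z$, so its solution
exists for all $t\ge s$. Denote its error by $\bar e$. From \eqref{eq:sum} and
$V\ge0$,
\begin{equation}\label{eq:int}
 V(\bar e(s))\ge q\int_s^\infty\|\bar e(t)\|^2\,dt .
\end{equation}
If $\bar e(s)=0$, this forces $\bar e\equiv0$. Hence $D(s,z)=0$ whenever
$(H\otimes I)z=0$. For arbitrary $z$, the point $z-(H^+\otimes I)e$ has zero
error, so Assumptions \ref{A1} and \ref{A2} give
\begin{equation}\label{eq:drift}
 \|D\|+\|Gu^*\|\le\ell\|e\| .
\end{equation}
Thus $\|\bar e(t)\|\ge\exp(-\ell(t-s))\|\bar e(s)\|$, and \eqref{eq:int} yields,
at every state,
\begin{equation}\label{eq:lower}
 V(e)\ge\frac{q}{2\ell}\|e\|^2 .
\end{equation}

\emph{Step 2: the derivative of $V$.}
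Follow a trajectory of \eqref{eq:loop} for as long as $\|e\|\le\rho$; by
\eqref{eq:lower} it starts with $\|e(0)\|<\rho$. During attacks,
\eqref{eq:upper}, \eqref{eq:drift} and \eqref{eq:lower} give
\[
 \dot V=\nabla V^TD\le\beta\ell\|e\|^2\le C_2V .
\]
Outside attacks, $\dot e_i=(D+Gu^*)_i+c_iB(\hat u_i-u_i^*)$. By \eqref{eq:hjb} and
\eqref{eq:u},
\begin{align*}
 \dot V_i^*&=-r_i(e,u^*)-2u_i^{*T}R_{ii}(\hat u_i-u_i^*)\\
 &=-\|e_i\|_{Q_{ii}}^2+\Big[\|\hat u_i-u_i^*\|_{R_{ii}}^2-\|\hat u_i\|_{R_{ii}}^2
   -\sum_{j\in\mathcal N_i}\|u_j^*\|_{R_{ij}}^2\Big].
\end{align*}
The first term in the bracket is at most
$\lambda_{\max}(R_{ii})M_0^2\|\delta_i\|^2
\le\lambda_{\max}^2(R_{ii})M^2\|\delta_i\|^2$. The bracket is therefore at most
$\lambda_{\max}^2(R_{ii})M^2g_i\le0$, and $\dot V\le-q\|e\|^2\le-C_1V$.

\emph{Step 3: integration.}
Since $|\Theta(t)|=t-|\Omega(t)|$ and $|\Omega(t)|\le Tt$,
\begin{equation}\label{eq:V}
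 V(e(t))\le\exp\big(-C_1|\Theta(t)|+C_2|\Omega(t)|\big)V(e(0))
 \le\exp\big(-[C_1-(C_1+C_2)T]t\big)V(e(0)).
\end{equation}
In particular $\|e(t)\|^2\le2\ell V(e(0))/q<\rho^2$, so the error never reaches
the boundary of the ball and \eqref{eq:V} holds throughout. Combining it with
\eqref{eq:lower} and \eqref{eq:upper} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Theorem \ref{thm1} gives the assertion of \cite{zy}, with these $C_1$ and $C_2$,
for every $k^*\in(0,C_1)$ and every $\zeta$ and $C_4$. The second condition in
\eqref{eq:ZY} makes the decay rate in \eqref{eq:main} larger than $k^*$, and the
first is not needed. In \cite{zy}, $M$ is any Lipschitz constant of the feedback.
All such constants are allowed here if every $\lambda_{\max}(R_{ii})\ge1$, and all
sufficiently large ones are allowed in general. If $\nabla V$ is globally
Lipschitz, then $\beta$ can be chosen independently of $e(0)$ and the first
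inequality in \eqref{eq:V} holds for every attack signal. In that case
$\limsup_{t\to\infty}T(0,t)<C_1/(C_1+C_2)$ already gives exponential convergence.
\end{remark}

\begin{remark}
The passage from \eqref{eq:drift} to \eqref{eq:lower} is the standard estimate in
converse Lyapunov theorems \cite[Theorem 4.14]{khalil}. The completion of the
square in Step 2 goes back to \cite{vam} and is also used in \cite{zy}. Step 3
follows \cite{dt1,dt2}. What shortens the proof is \eqref{eq:drift}: it has no
constant term, so $V$ remains usable during attacks.
\end{remark}

\subsection{Held Inputs at All Followers}
In \eqref{eq:loop} the neighbors enter through their unsampled feedback. When
every follower in \eqref{eq:mas} applies its held input, the error obeys
\eqref{eq:err} with $u=\hat u$ outside attacks and $u=0$ during attacks. Only the
estimate outside attacks changes, and it becomes a perturbation bound of the kind
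used in \cite{tabuada}. Define $\mu>0$ by
\[
 \mu^2=\sum_i\lambda_{\max}^{-2}(R_{ii})
       \sum_{j\in\mathcal N_i\cup\{i\}}\lambda_{\min}(R_{ij}).
\]

\begin{theorem}\label{thm2}
Suppose that \eqref{eq:hjb} and Assumptions \ref{A1}--\ref{A3} hold, and that
$M\ge\mu M_0(1+2\beta\ell/q)$. Put $C_1=q/\beta$ and $C_2=2\beta\ell^2/q$. If
$T(0,t)\le T<C_1/(C_1+C_2)$ for all $t>0$, then every trajectory of the MAS
\eqref{eq:mas} with held inputs satisfies \eqref{eq:main}. The same is true if
$\hat u_j$ replaces $u_j^*$ in \eqref{eq:g}.
\end{theorem}

\begin{proof}
Put $w=\hat u-u^*$. Each $\hat u_j$ and each $u_j^*$ has norm at most
$M_0\|e\|+\|w\|$. Outside attacks, summing the inequalities $g_i\le0$ gives
\[
 \|w\|\le M_0\|\delta\|\le\frac{\mu M_0}{M}\big(M_0\|e\|+\|w\|\big),
 \qquad\text{hence}\qquad \|w\|\le\frac{qM_0}{2\beta\ell}\|e\| .
\]
Since $\|G\|M_0\le\ell$, it follows from \eqref{eq:sum} and \eqref{eq:upper} that,
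on the ball,
\[
 \dot V\le-q\|e\|^2+\beta\|e\|\,\|Gw\|\le-\tfrac12q\|e\|^2\le-C_1V .
\]
The rest of the proof of Theorem \ref{thm1} is unchanged.
\end{proof}

\begin{remark}
The standing hypothesis inherited from \cite{zy} is restrictive. Let $H$ be
invertible. Setting $e_i=0$ in \eqref{eq:hjb} gives $R_{ij}u_j^*\equiv0$ for
$j\in\mathcal N_i$; obstructions of this kind are known for graphical games
\cite{lopez}. Moreover, Step 1 gives
$A(x_0+\iota_i)+f_i(x_0+\iota_i)=f_0(x_0)$ along the leader trajectory. This
identity fails in the simulation of \cite{zy}, where $A=I$, the $f_i$ are bounded
and $x_0$ is unbounded. That simulation therefore lies outside the hypothesis.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm2} does not need the individual equations
\eqref{eq:u} and \eqref{eq:hjb}. It applies to any Lipschitz feedback laws with
$u_i^*(0)=0$ and any $V\ge0=V(0)$ that has a locally Lipschitz gradient and
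satisfies the inequality in \eqref{eq:sum} for some $q>0$. In particular, the cost
of each follower may depend on the whole vector $e$. For example, if $H=H^T>0$,
$A=0$, $B=I$ and $f_i(x)=f_0(x-\iota_i)$, one can take $V=\|e\|^2$ and
$u_i^*=-ke_i$ with $k\lambda_{\min}(H)>\gamma\|H\|\|H^{-1}\|$.
\end{remark}

\section{Examples}\label{sec4}
Each example omits one correction and loses exponential convergence. In all of
them $N=1$, $b_1=1$, $A=0$, $\iota_1=0$, $f_0=f_1=f$ and $x_0\equiv0$. Thus
$\dot e=f(e)+Bu$, and the closed loops of the two theorems coincide. Agent indices
are dropped.

\subsection{The trigger constant}
Take $n=1$, $f=0$, $B=1$, and the weights $Q=0.4$, $R=0.1$ from the simulation in
\cite{zy}. Then $V^*=0.2e^2$ and $u^*=-2e$ solve \eqref{eq:u} and \eqref{eq:hjb},
and Assumptions \ref{A1}--\ref{A3} hold with $M_0=2$. Choose $M=2$, as \cite{zy}
permits, and let there be no attacks. The condition $g\le0$ reads
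$\delta^2\le10\hat e^2$, and $\dot e=-2\hat e$. The events $t_k$ are therefore
$\sqrt{10}/2$ apart, and
\[
 e(t_{k+1})=(1-\sqrt{10})\,e(t_k).
\]
The error is unbounded for every $e(0)\ne0$.

\subsection{The rate constants}
Take $n=1$, $f(x)=x$, $B=1/5$, $Q=200$, $R=1$ and $e(0)=1$. Then $V^*=100e^2$ and
$u^*=-20e$ solve \eqref{eq:u} and \eqref{eq:hjb}, and Assumptions
\ref{A1}--\ref{A3} hold with $\gamma=1$ and $M_0=20$. Let $M\ge40$ be arbitrary.

With its free parameters chosen as $P=Q$ and $k^*=1$, the proof in \cite{zy} gives
$C_1=\lambda_{\min}(Q)=200$, $C_2=2(\gamma+1)=4$, $\zeta=1$ and
$C_4=\frac12Pe(0)^2=100$. So \eqref{eq:ZY} reads $F\le1/\ln100\approx0.217$ and
$T<199/204$. Attacks on the intervals $[100m+10,100m+100)$, $m\ge0$, meet both
conditions, since $F(0,t)\le0.1$ and $T(0,t)\le0.9$ for all $t>0$.

Outside attacks $|\delta|\le|\hat e|/2$, so $|\hat e|\le2|e|$ and
$\dot e=e-4\hat e\ge-7e$ while $e>0$. During attacks $\dot e=e$. Hence $e$ stays
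positive, and
\[
 e(100m)\ge\exp(-70m+90m)\to\infty .
\]

\subsection{The regularity of the value function}
Take $n=2$, $e=(y,v)^T$, $B=\operatorname{diag}\{1,0\}$, $Q=R=I$, and the
Lipschitz map
\[
 f(y,v)=\Big(0,\;-\frac{v\sqrt{|v|}}{1+\sqrt{|v|}}\Big)^T .
\]
The continuously differentiable function $V^*=y^2+\frac23|v|^{3/2}+\frac12v^2$ and
the feedback $u^*=(-y,0)^T$ solve \eqref{eq:u} and \eqref{eq:hjb}. Assumptions
\ref{A1} and \ref{A2} hold with $M_0=1$, but Assumption \ref{A3} fails.

Let $M\ge2$ and $e(0)=(1,1)^T$, with no attacks. The trigger enforces
$\|\delta\|\le|\hat y|/M$, so $y(t)\ge\exp(-2t)$. On bounded time intervals the
threshold is thus bounded away from zero and $\dot e$ is bounded, so events do not
accumulate. Finally, $\dot v\ge-v^{3/2}$ gives $v(t)\ge(1+t/2)^{-2}$, and the
error does not decay exponentially.

\section{Conclusion}\label{sec5}
For Lipschitz dynamics and feedback, a solution of the coupled HJB equations with
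locally Lipschitz gradients controls the formation error both between and during
DoS attacks. With a large enough trigger constant, one integration gives
exponential convergence along every trajectory under an explicit bound on the
attack length rate, which may depend on the initial error. No bound on the attack
frequency is required. This proves the theorem of Zhang and Yang with three
corrections, each of which is needed.

\end{document}
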